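# A Short Proof of Semantic-Identifiability for Causal Semantic Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Causal Semantic Generative model (CSG) has two latent factors, only one of which causes the label. Liu et al. (2021) showed that one training domain identifies this factor under any of three conditions on the input noise: a characteristic function that is almost everywhere non-zero, a vanishing variance, or a variance far below an explicit threshold. Their proof for small noise expands a ratio of integrals and then bounds its coefficients by several pages of matrix calculus. We give a short, self-contained proof of all three cases. The first two come from one identity between characteristic functions. The third comes from differentiating along a straight line. The original threshold is kept, and the truncated expansions become inequalities valid at every noise level.

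## 1 Introduction

A predictor can fail in a new domain when its representation confuses the cause of the label with something merely correlated with it. Liu et al. [1] model this with a *semantic* factor $s$ and a *variation* factor $v$. Both generate the input $x$, but only $s$ generates the label $y$. Their main theorem [1, Thm. 5; detailed version, Thm. 5′] says that a model which fits the law of $(x,y)$ does not mix the true $v$ into its own $s$. Their guarantees for out-of-distribution prediction start from this property.

Most of the original proof concerns small noise. It expands $p(x)$, $1/p(x)$ and $\mathbb E[y|x]$ in the noise. It then computes and bounds the Hessians of an inverse map and of a log-determinant in coordinates.

In this work we remove both computations. Our contributions are as follows.

- We prove the two qualitative cases together, without densities or derivatives (Appx. A.1).
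- We prove the quantitative case in three short steps, with the original threshold and no discarded remainder (Appx. A.2).

Appx. A is the whole proof and uses no lemma of [1]. Appx. B contains two complements on which the proof does not depend.

## 2 Related Work

**Semantic-identifiability.** The only earlier proof of the theorem that we know is [1, Appx. A.2]. From it we keep the candidate map $f'^{-1}\circ f$, the use of injectivity to exclude $v$, and the two residuals that measure approximate identification. Later results on identifying latent blocks [2, 3, 4] rely on several domains or on other invariances, and prove different statements.

**Removing additive noise.** Cancelling a characteristic function is classical, and [1] takes it from Khemakhem et al. [5]. Xi and Bloem-Reddy [6] show without densities that $f'^{-1}\circ f$ transports one prior to the other, once the noise can be removed. Our treatment of the first condition applies these ideas to the pair $(x,y)$, and we claim little novelty there. The saving is that the same identity also settles vanishing noise. Analytic continuation, which we use in a remark, is standard in deconvolution; see Gassiat et al. [7].

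**Small-noise estimates.** Small-variance expansions like those of [1] are familiar from the theory of measurement error [8]. Sun et al. [9, Thm. A.1] give a remainder-free bound of a related kind, on the change of a regression function between two domains. We use Glaeser's inequality [10] and include its one-line proof. Appx. B.1 uses the equicontinuity argument of Boos [11] and Sweeting [12].

## 3 The Causal Semantic Generative Model

**Definition 1 (CSG [1]).** A CSG $p$ draws $z=(s,v)\in\mathcal Z:=\mathcal S\times\mathcal V\subseteq\mathbb R^d$ from a prior $p_z$. Given $z$, it draws $x\in\mathbb R^{d_{\mathcal X}}$ and $y$ independently, from $p(x|z)$ and $p(y|s)$.

A prime always marks a second model, and a superscript $\mathcal S$ selects the semantic coordinates. We write $f_\#$ for push-forward, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

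## 4 Method

Suppose $x=f(z)+\mu$, and put $\sigma^2:=\mathbb E|\mu|^2$.

**Exact identification.** It suffices to recover the law of the noiseless pair $(f(z),y)$. The data give its characteristic function wherever that of $\mu$ is non-zero, which includes all input frequencies below $1/\sigma$. The limit $\sigma\to0$ therefore needs no expansion.

**Finite noise.** Convolution with $\mu$ averages translates, so only derivatives along straight lines matter. The error in the density is bounded by Taylor's inequality. For the label, we multiply the error by $p(x)$ first. This removes the ratio and leaves two terms, each visibly of order $\sigma^2$.

## 5 Theory

**Assumption 2.** (**Additive noise**) We have $x=f(z)+\mu$, with $\mu$ independent of $(z,y)$. Either $y=g(s)+\nu$ with $\nu$ independent of $z$, or $y$ is one-hot with probability vector $g(s)$.

(**Bijectivity**) The map $f$ is a homeomorphism from $\mathcal Z$ onto a set $\mathcal X$, and $g$ is continuous and injective. The prior has full support in $\mathcal Z$.

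As in the proof of [1], two models under comparison share $\mathcal Z$, $\mathcal X$ and the law of $\mu$. The remaining hypotheses of [1] are not needed for exact identification, so we list them separately.

**Assumption 3 (bounded derivatives).** The set $\mathcal Z$ is open and the prior has a positive density. The map $f$ is three times differentiable, and $f^{-1}$, $g$ and $\log p_z$ are twice differentiable, all with bounded derivatives. In both models:

- $p_z\le P_0$ and $\|Df^{-1}\|\le L$;
- the gradient and Hessian of $\log p_z$ have norms at most $P_1$ and $P_2$;
- the gradient and Hessian of each component of $g$ have norms at most $G_1$ and $G_2$;
- each component of $f$ has Hessian norm at most $F_2$ and third partial derivatives bounded by $F_3$.

**Definition 4 (semantic-equivalence [1]).** Two CSGs are *semantic-equivalent* if some homeomorphism $\Phi$ of $\mathcal Z$ satisfies, for all $z=(s,v)$ and $\tilde v$,

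$$
\begin{aligned}
&\text{(E1)}\ \ p(x|z)=p'(x|\Phi(z)), &&\text{(E2)}\ \ \Phi_\#p_z=p'_z,\\
&\text{(E3)}\ \ p(y|s)=p'(y|\Phi^{\mathcal S}(s,v)),\qquad &&\text{(E4)}\ \ \Phi^{\mathcal S}(s,v)=\Phi^{\mathcal S}(s,\tilde v).
\end{aligned}
$$

When $p$ is the ground truth, $p'$ is then called *semantic-identified*.

Throughout we take $\Phi:=f'^{-1}\circ f$. Put $r:=f_\#p_z$ and $\bar g:=g\circ(f^{-1})^{\mathcal S}$, and define $r'$ and $\bar g'$ likewise. Then (E2) says $r=r'$, and

$$\bar g(x)-\bar g'(x)=g(s)-g'(\Phi^{\mathcal S}(s,v))\qquad\text{at }x=f(s,v).$$

The residuals $r-r'$ and $\bar g-\bar g'$ are the quantities that [1] shows to be negligible under its third condition. That condition is $1/\sigma^2\gg\max\{K_y,K_z\}$, where

$$
\begin{aligned}
K_y&:=L^2\big(P_1G_1+\tfrac12G_2+\tfrac32dLF_2G_1\big),\\
K_z&:=P_0L^{d+2}\big(P_1^2+P_2+3dLF_2P_1+3d^{3/2}L^2F_2^2+d^3LF_3\big).
\end{aligned}\tag{1}
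$$

We also put $R:=P_0L^d$ and $a:=LP_1+dL^2F_2$. The cases below are numbered as in [1, Thm. 5′].

**Theorem 5 (semantic-identifiability).** *Let $p$ and $p'$ satisfy Assumption 2 and $p(x,y)=p'(x,y)$. Then $\Phi$ is a homeomorphism satisfying (E1), and the following hold.*

**(i)** *If the characteristic function of $\mu$ is a.e. non-zero, then (E2)–(E4) hold everywhere.*

**(ii)** *Suppose the hypotheses hold along a sequence of laws of $\mu$ with $\sigma\to0$. If the other components of the models are fixed, then (E2)–(E4) hold exactly. If they vary within the setting of (iii), with fixed constants, then the errors in (2) are $O(\sigma^2)$. So is the error in (3), wherever $r(x)$ stays bounded away from zero.*

**(iii)** *Let Assumption 3 hold with $\mathcal X=\mathbb R^d$, and let the noises be centred. Then, for each component of $\bar g$,*

$$\sup_x|r(x)-r'(x)|\le2K_z\sigma^2,\qquad \mathbb E_{p(x)}|\bar g(x)-\bar g'(x)|\le2K_y\sigma^2,\tag{2}$$

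*and at every $x$,*

$$|\bar g(x)-\bar g'(x)|\le2K_y\min\Big\{\frac{R\sigma^2}{p(x)},\ \ \sigma^2+\frac{2aR\,\mathbb E|\mu|^3}{p(x)}\Big\}.\tag{3}$$

*In this sense both residuals are negligible when $1/\sigma^2\gg\max\{K_y,K_z\}$.*

**Remarks.** **(1) (Comparison with the original.)** The expansion in [1] treats $\mathbb E|\mu|^3$ as $O(\sigma^3)$ and yields the label error $2K_y\sigma^2+O(\sigma^3)$. The second entry in (3) is this estimate with an explicit remainder. Our other bounds need only two moments of $\mu$. The density bound is twice the leading-order bound of [1], which does not affect a condition stated with "$\gg$".

The derivation of $K_z$ in [1] uses $|u^\top Mw|\le|u^\top w|\,\|M\|$, which can fail when $u\perp w$. Our proof avoids this step and confirms the threshold as printed.

**(2) (From the residuals to the definition.)** By the triangle inequality, $|g'(\Phi^{\mathcal S}(s,v))-g'(\Phi^{\mathcal S}(s,\tilde v))|$ is at most the sum of the bounds (3) at $f(s,v)$ and $f(s,\tilde v)$. This is (E4), measured through the injective map $g'$. It becomes a Euclidean bound when $g'^{-1}$ is Lipschitz, as assumed for that purpose in [1, Appx. B]. Euclidean convergence does not need this assumption (Prop. 6).

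For categorical labels, or for a common law of $\nu$, the residual $\bar g-\bar g'$ describes the whole discrepancy in (E3). For different laws of $\nu$, the proof also applies to $\mathbb E[\cos(\eta^\top y)|s]$ and $\mathbb E[\sin(\eta^\top y)|s]$ in place of $g$, with their own derivative bounds.

**(3) (The setting of (iii).)** Centring is the normalization made in [1]: it shifts $f$ and $g$, leaves $\Phi$ unchanged, and cannot increase $\sigma$. The setting $\mathcal X=\mathbb R^d$ is also that of the original calculation, which expands $f^{-1}(x-\mu)$ for arbitrary $\mu$. Other domains, including data manifolds, are covered qualitatively by (i), (ii) and Prop. 6.

**(4) (Bounded domains.)** We need no lower bound on $p_z$. A literal two-sided bound on $\log p_z$ forces $\mathcal Z$ to have finite volume. For convex $\mathcal Z$, Assumption 3 then makes $\mathcal X$ bounded. For bounded $\mathcal X$, identification is exact under *every* noise law (end of Appx. A.1).

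**(5) (Uniformity.)** Some dependence on $x$ in (3) is unavoidable. No bound that involves only $\sigma$ and the constants of Assumption 3 can force $\sup_x|\bar g-\bar g'|\to0$ (Prop. 7).

## 6 Conclusion and Discussion

Semantic-identifiability reduces to recovering the joint law of the noiseless input and the label. Exact recovery takes one cancellation, and approximate recovery takes one-variable calculus. The derivative bounds play no part in the exact statements. Explicit constants on unbounded domains with a boundary, or on unbounded data manifolds, are obtained neither here nor in [1].

# Appendix

## A Proofs

### A.1 Proof of Thm. 5: Exact Identification

The map $\Phi$ is a composition of homeomorphisms, and $f'\circ\Phi=f$ gives (E1).

Draw $(z,y)$ from $p$ and $(z',y')$ from $p'$. Let $\chi$, $\chi'$ and $\varphi$ be the characteristic functions of $(f(z),y)$, $(f'(z'),y')$ and $\mu$. Equality of the data laws reads

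$$\varphi(\xi)\,\chi(\xi,\eta)=\varphi(\xi)\,\chi'(\xi,\eta).\tag{4}$$

Under (i), $\varphi\ne0$ on a dense set, so $\chi=\chi'$ by continuity. Under (ii), the bound $|\varphi(\xi)-1|\le|\xi|\sigma$ gives $\chi=\chi'$ for $|\xi|<1/\sigma$. With the other components fixed, letting $\sigma\to0$ gives $\chi=\chi'$ everywhere.

In both cases $(f(z),y)$ and $(f'(z'),y')$ have the same law. Hence so do $(\Phi(z),y)$ and $(z',y')$. Their first marginals give (E2). Conditioning on the first coordinate gives (E3) for $p_z$-almost every $z$. It then holds for every $z$, since both sides are weakly continuous and the prior has full support.

Finally, $p'(\cdot|s')$ determines $g'(s')$: this is clear for categorical labels, and no probability law is a non-zero translate of itself. So it determines $s'$. The left side of (E3) does not involve $v$, and (E4) follows. ∎

For Remark (4), let $\mathcal X$ be bounded. Then $\chi-\chi'$ is entire in $\xi$, and by (4) it vanishes for real $\xi$ near $0$. So again $\chi=\chi'$, and the same conclusions follow.

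### A.2 Proof of Thm. 5: Finite Noise

We may assume $0<\sigma<\infty$, since $\sigma=0$ falls under (i). Fix one component of $y$ and of $g$.

**Step 1: derivatives along a line.** Fix $x$ and a unit vector $e$. Let dots denote derivatives in $t$, and set

$$z(t):=f^{-1}(x+te),\qquad J:=Df(z(t)),\qquad A:=J^{-1}\dot J,\qquad\alpha:=\sqrt d\,L^2F_2.$$

For a vector $h$, the matrix $D^2f[h]$ has $d$ rows of norm at most $F_2|h|$. The matrix $D^3f[h,h]$ has $d^2$ entries of size at most $dF_3|h|^2$. Their Frobenius norms are thus at most $\sqrt dF_2|h|$ and $d^2F_3|h|^2$. The identities

$$\dot z=J^{-1}e,\qquad \dot J=D^2f[\dot z],\qquad \ddot z=-A\dot z,\qquad \ddot J=D^2f[\ddot z]+D^3f[\dot z,\dot z]$$

therefore give, in turn,

$$|\dot z|\le L,\qquad\|A\|_F\le\alpha,\qquad|\ddot z|\le\alpha L,\qquad\|J^{-1}\ddot J\|_F\le\alpha^2+d^2L^3F_3.$$

Along the line, $r=p_z(z)/|\det J|\le R$. By Jacobi's formula, the first two derivatives of $\log|\det J|$ are $\operatorname{tr}A$ and $\operatorname{tr}(J^{-1}\ddot J)-\operatorname{tr}(A^2)$. Recall that $|\operatorname{tr}M|\le\sqrt d\,\|M\|_F$ and $|\operatorname{tr}(A^2)|\le\|A\|_F^2$. The chain rule now gives the following bounds in absolute value, on every line.

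| function | first derivative | second derivative |
|---|---|---|
| $\log r$ | $a=LP_1+\sqrt d\,\alpha$ | $H:=L^2P_2+\alpha LP_1+2\sqrt d\,\alpha^2+d^{5/2}L^3F_3$ |
| $\bar g$ | $b:=LG_1$ | $c:=L^2G_2+\alpha LG_1$ |

Comparing with (1) term by term,

$$RH\le K_z,\qquad ab+c/2\le K_y.\tag{5}$$

**Step 2: the prior.** On any line, $m:=\log(R/r)$ is non-negative and $|\ddot m|\le H$. Hence $m(0)+t\dot m(0)+Ht^2/2\ge m(t)\ge0$ for all $t$. The discriminant gives Glaeser's inequality $\dot m^2\le2Hm$. Therefore

$$|\ddot r|=Re^{-m}\,|\dot m^2-\ddot m|\le RHe^{-m}(2m+1)\le2RH.$$

Since $p(x)=\mathbb E\,r(x-\mu)$ and $\mathbb E\mu=0$, Taylor's inequality and (5) give

$$|p(x)-r(x)|\le RH\sigma^2\le K_z\sigma^2.\tag{6}$$

The same holds for $r'$, with the same continuous density $p(x)$. This proves the first bound in (2).

**Step 3: the label.** We have $p(x)\,\mathbb E[y|x]=\mathbb E[(r\bar g)(x-\mu)]$. The right side is finite and continuous in $x$, because $r$ is bounded and continuous and $\bar g$ is Lipschitz. So it agrees for the two models at every $x$.

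Put $\Delta:=\bar g(x-\mu)-\bar g(x)$. Then

$$p(x)\big(\mathbb E[y|x]-\bar g(x)\big)=r(x)\,\mathbb E\Delta+\mathbb E\big[(r(x-\mu)-r(x))\,\Delta\big].$$

By Step 1 and $\mathbb E\mu=0$,

$$|\mathbb E\Delta|\le\tfrac c2\sigma^2,\qquad|\Delta|\le b|\mu|,\qquad|r(x-\mu)-r(x)|\le a|\mu|\int_0^1r(x-t\mu)\,dt.$$

With $\lambda:=ab/(ab+c/2)$, these bounds and (5) give

$$p(x)\,\big|\mathbb E[y|x]-\bar g(x)\big|\le K_y\sigma^2w(x),\qquad w(x):=(1-\lambda)\,r(x)+\lambda\,\mathbb E\Big[\frac{|\mu|^2}{\sigma^2}\int_0^1r(x-t\mu)\,dt\Big].$$

Adding the same inequality for the second model,

$$p(x)\,|\bar g(x)-\bar g'(x)|\le K_y\sigma^2\big(w(x)+w'(x)\big).\tag{7}$$

The function $w$ is an average of translates of $r$, and $w'$ of $r'$. Three consequences finish the proof of (iii).

- We have $\int w=1$, so integrating (7) gives the second bound in (2).
- We have $w\le R$, which gives the first entry in (3).
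- The function $r$ is $aR$-Lipschitz and $\mathbb E|\mu|\le\sigma\le\mathbb E|\mu|^3/\sigma^2$. So $w(x)$ and $p(x)$ both lie within $aR\,\mathbb E|\mu|^3/\sigma^2$ of $r(x)$, which gives the second entry in (3).

The claim in (ii) about varying components follows from (2) and (3), since $p(x)\ge r(x)-K_z\sigma^2$ by (6). ∎

## B More on the Small-Noise Limit

### B.1 A Learned Model That Varies with the Noise

The next result allows any domain, and gives (E4) in the Euclidean sense without a Lipschitz inverse for $g'$. When $d<d_{\mathcal X}$, the derivatives of $f^{-1}$ are those of an extension to a neighbourhood of $\mathcal X$.

**Proposition 6.** *Fix all components of $p$ except the law of $\mu$, and let $\sigma_n\to0$. Let $p'_n$ match the data law of $p$ under the $n$-th noise. Let Assumptions 2 and 3 hold with bounds independent of $n$. Then, for every $z$,*

$$q_n(z):=p'_{n,z}(\Phi_n(z))\,|\det D\Phi_n(z)|\to p_z(z),\qquad p'_n(\cdot|\Phi_n^{\mathcal S}(z))\to p(\cdot|s)\ \text{ weakly}.$$

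*Moreover $\partial_v\Phi_n^{\mathcal S}\to0$ locally uniformly. Hence $\Phi_n^{\mathcal S}(s,v)-\Phi_n^{\mathcal S}(s,\tilde v)\to0$ whenever $v$ and $\tilde v$ lie in one component of $\mathcal V$.*

*Proof.* By (4), $\chi'_n=\chi$ for $|\xi|<1/\sigma_n$. Lévy's continuity theorem and the continuity of $f^{-1}$ show that $(\Phi_n^{-1}(z'_n),y'_n)$ converges in law to $(z,y)$. So for bounded Lipschitz $\psi$, the functions $q_n(z)\,\mathbb E'_n[\psi(y)|\Phi_n^{\mathcal S}(z)]$ converge to $p_z(z)\,\mathbb E[\psi(y)|s]$ when integrated against any $k\in C_c(\mathcal Z)$. By Assumption 3 they are equicontinuous. Concentrating $k$ near a point therefore gives pointwise convergence. Taking $\psi=1$ gives the first claim, and dividing by it gives the second.

Put $h_n:=g'_n\circ\Phi_n^{\mathcal S}$. The second claim implies $h_n(z)-h_n(\tilde z)\to g(s)-g(\tilde s)$. This is immediate for categorical labels. For continuous labels, the difference is the shift between two convergent sequences of laws. It is bounded by tightness, and each of its limit points is the shift between the limit laws.

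The second derivatives of $h_n$ are uniformly bounded, so difference quotients give $Dh_n(z)\to(Dg(s),0)$. Let $(M,U,W)$ be any limit point of the bounded sequence

$$\big(Dg'_n(\Phi_n^{\mathcal S}(z)),\ \partial_s\Phi_n^{\mathcal S}(z),\ \partial_v\Phi_n^{\mathcal S}(z)\big).$$

Then $MU=Dg(s)$ and $MW=0$. If $Dg(s)$ has full column rank, so does $M$, and $W=0$. Such $s$ are dense: otherwise the constant rank theorem, at a point of locally maximal rank, would contradict the injectivity of $g$. Equicontinuity of $\partial_v\Phi_n^{\mathcal S}$ gives locally uniform convergence. Integrating along a path in $\mathcal V$ gives the last claim. ∎

### B.2 The Label Error Is Not Uniformly Small

**Proposition 7.** *There exist $\varepsilon>0$ and fixed bounds in Assumption 3 with the following property. For arbitrarily small $\sigma$, some pair of models satisfies the hypotheses of Thm. 5(iii), with $\mathbb E|\mu|^3=O(\sigma^3)$, and has $\sup_x|\bar g-\bar g'|\ge\varepsilon/2$.*

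*Proof.* Take $d=2$ and $f=f'=\mathrm{id}$. Let $\mu=\mu_0/\Omega$, where $\mu_0$ has independent coordinates with an even Schwartz density whose Fourier transform is supported in $[-1,1]$. Then $\sigma$ is proportional to $1/\Omega$.

Give the real Schwartz functions on $\mathbb R$ the norm $\max_{j\le3}\sup_s\operatorname{sech}(s/2)\,|\psi^{(j)}(s)|$. Those with $\hat\psi=0$ on $[-\Omega,\Omega]$ are dense, by the usual duality argument of weighted approximation. Indeed, a continuous functional is a sum of derivatives of exponentially decaying measures, so its Fourier transform is real-analytic. If the functional annihilates those functions, its transform vanishes outside $[-\Omega,\Omega]$, hence everywhere. Density follows from the Hahn–Banach theorem.

Approximating $e^{-s^2}$, we obtain a Schwartz function $\delta$ with $\hat\delta=0$ on $[-\Omega,\Omega]$, with $\delta(0)\ge\frac12$, and with norm bounded independently of $\Omega$.

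For $\theta>0$ let $u(s):=\operatorname{sech}s+\theta(1+s^2)$, and let $\rho$ be the probability density proportional to $1/u$. Since $|\dot u|\le u$ and $|\ddot u|\le2u$, the first two derivatives of $\log\rho$ are bounded by $1$ and $3$. Also $\rho\le\int|\dot\rho|\le1$. For $\theta$ small enough, $|(\delta u)^{(j)}|\le C/(1+s^2)$ for $j\le3$, with $C$ independent of $\Omega$.

Give both models the prior $\rho(s)\rho(v)$ and a binary label, with success probabilities

$$g(s)=\frac12+\frac{\arctan s}{2\pi},\qquad g'=g+\varepsilon\,\delta u.$$

For a small absolute constant $\varepsilon$, both are strictly increasing with values in $(0,1)$. The function $\rho\,(g'-g)$ is a multiple of $\delta$, which convolution with the noise annihilates. So the two data laws agree, while $g'(0)-g(0)\ge\varepsilon/2$. ∎
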